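\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\Tobs}{\tilde T}
\newcommand{\Dobs}{\tilde\Delta}
\newcommand{\Ind}[1]{1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}

\title{On doubly robust estimation of average treatment effects with
right-censored competing risks data and more covariates than subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average treatment effect on an absolute risk when the event time
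is right-censored and subject to a competing risk. Ozenne, Scheike, St\ae rk
and Gerds gave three alternative conditions on Cox and logistic working models
under which this effect is estimated consistently. Their theorem requires
convergent estimators of all working models. We show that the same three
conditions suffice when no working model can be estimated. With $n$ subjects
and $d$ covariates, a single estimator is uniformly consistent under each
condition whenever $d\le n^{1+o(1)}$. The coefficient vectors have bounded norm
but need not be sparse, and the covariates follow an unknown sub-Gaussian
distribution. This range of dimensions is exact. If $d\ge n^{1+\eta}$ for some
$\eta>0$, no estimator is uniformly consistent, even in a randomized trial in
which all working models are correct. The threshold for doubly robust
estimation is the same when the covariates are known to be standard normal.
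\end{abstract}

\section{Introduction}

Observational comparisons of treatments require adjustment for covariates which
affect the choice of treatment, the outcome and the loss to follow-up. Doubly
robust estimators combine working models for these mechanisms so that some of
the models may be wrong \citep{vdLR,Tsiatis}. For the difference between two
$\tau$-year absolute risks, \citet{Ozenne} combined Cox models for the event of
interest, the competing event and the censoring with a logistic model for the
treatment. Their Theorem~1 states that the resulting augmented estimator is
consistent in three situations: the censoring distribution and the $\tau$-year
risk are correctly modeled; the censoring distribution and the propensity of
treatment are correctly modeled; or the cumulative incidence and the event-free
survival function are correctly modeled.

That theorem concerns a fixed number $d$ of covariates and assumes that every
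fitted model converges at rate $\sqrt n$. Later results allow machine learning
estimators, and allow the correct model to change over time
\citep{Luedtke,Westling,Diaz}. They still need some of the nuisance parameters
to be estimated consistently. In high dimensions this is usually obtained from
sparsity \citep{Farrell,Fan}. Our motivation is the opposite situation, in which
a large number of diagnoses, prescriptions or genetic markers each have a small
effect. If $d$ is of order $n$ or larger, the regression coefficients then
cannot be estimated consistently. We ask how large $d$ can be before the three
conditions cease to permit consistent estimation of the treatment effect. The
answer is $d\le n^{1+o(1)}$. This includes $d=\kappa n$ for every $\kappa$, and
also $d=n(\log n)^{10}$.

The closest results on treatment effects concern uncensored outcomes and $d$
proportional to $n$. \citet{Yadlowsky} and \citet{Jiang} work with $d<n$ and a
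correct linear outcome model. \citet{Celentano} obtain consistency for $d>n$
with a linear outcome model, a generalized linear propensity model and Gaussian
covariates whose covariance is known or consistently estimable. Their
simulations also show that the usual augmented estimator loses its protection
against a wrong outcome model in the proportional regime. \citet{Chen} obtain
$\sqrt n$-consistent moment estimators when both nuisance parameters follow
generalized linear models. Their main results assume Gaussian covariates with
known covariance, with extensions to unknown covariance and to linear transforms
of independent coordinates. Our conclusion is consistency only. However, it
holds when either group of working models is wrong, for an unknown covariate
distribution with no independence structure, and for Cox models with unknown
baseline hazards.

Our construction builds on \citet{Kong}. They estimate the explained variance in
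linear regression, and the optimal classification error in Gaussian logistic
regression, from $n=o(d)$ observations by unbiased estimation of approximating
polynomials. The boundary $d=n^{1+o(1)}$ occurs in their work on linear
regression; see also \citet{Verzelen}. Polynomial approximation and moment
matching are classical tools of functional estimation \citep{Lepski}, and higher
order $U$-statistics were brought to causal inference by \citet{Robins}. We
approximate a gradient iteration for the population partial likelihood by sums
over trees. Tree expansions of iterations are familiar from message passing
\citep{Bayati}. The lower bound uses the hidden-direction distributions of
\citet{Diakonikolas}, combined with a perturbation that keeps the distribution
of the total hazard fixed.

Section~\ref{sec:setting} describes the data and the working models.
Section~\ref{sec:estimators} constructs the estimator.
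Section~\ref{sec:asymptotic} contains the consistency theorem and the matching
impossibility theorem, and Section~\ref{sec:discussion} discusses their scope.
The technical arguments are collected in the appendix.

\section{Competing risk setting}\label{sec:setting}

\subsection{Notation and parameter of interest}

We observe $n$ independent copies of $O=(\Tobs,\Dobs,A,W)$ with law $P$. Here
$A\in\{0,1\}$ is the treatment and $W\in\R^d$ contains the baseline covariates.
For an event time $T$, an event type $\Delta\in\{1,2\}$ and a censoring time
$C$, we have $\Tobs=T\wedge C$ and $\Dobs=\Delta\Ind{T\le C}$. The pair
$(T,\Delta)$ is independent of $C$ given $(A,W)$. A horizon $\tau>0$ is fixed
throughout.

Let $\Lambda_1(t|a,w)$ and $\Lambda_2(t|a,w)$ be the cause-specific cumulative
hazards and $\Lambda_0(t|a,w)$ the cumulative hazard of censoring. We assume
that they are continuous on $[0,\tau]$ and vanish at zero. Put
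\[
S=e^{-\Lambda_1-\Lambda_2},\quad G=e^{-\Lambda_0},\quad
F_1(t|a,w)=\int_0^tS(s|a,w)\Lambda_1(\dd s|a,w),\quad
\pi(a|w)=\Prob(A=a|W=w).
\]
The target is
\[
\Psi=\E[F_1(\tau|1,W)-F_1(\tau|0,W)].
\]
Under the usual causal assumptions (consistency, no unmeasured confounding and
positivity), $\Psi$ is the average treatment effect on the $\tau$-year risk of
cause~1.

Write $V=W-\E W$ and $p_a(w)=\pi(a|w)S(\tau|a,w)G(\tau|a,w)$, and let $|\cdot|$
be the Euclidean norm. For $B\ge1$, let $\cP_d(B)$ be the set of laws as above
for which
\begin{align}
\E\exp\ip uV&\le\exp(B|u|^2)\quad\text{for all }u\in\R^d,\label{eq:subg}\\
\E\log\{1/p_a(W)\}&\le B\quad\text{for }a=0,1.\label{eq:pos}
\end{align}
Condition~\eqref{eq:subg} allows discrete and dependent covariates and a
singular covariance matrix. Condition~\eqref{eq:pos} is a weak form of
positivity. It does not require $\pi$, $S$ or $G$ to be bounded away from zero.

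\subsection{Modeling}\label{sec:models}

We use the working models of \citet{Ozenne}. Models $j=0,1,2$ are Cox models for
$\Lambda_j$ with design vector $X_j=X=(A,V)$. Model~3 is a logistic model for the
treatment with design vector $X_3=(1,V)$. Centering the covariates only changes
the baseline hazards and the intercept.

We define the limits of these models directly from $P$, without reference to any
estimator. For $j=0,1,2$ let $N_j=\Ind{\Tobs\le\tau,\Dobs=j}$, and let
$\nu_j(\dd t)=\Prob(\Tobs\in\dd t,\Dobs=j)$ on $[0,\tau]$. This measure has no
atoms. For $b\in\R^{d+1}$ set
\[
s_b(t)=\E[\Ind{\Tobs\ge t}e^{b^\top X}],\qquad
H_{j,b}(t)=\int_0^t\frac{\nu_j(\dd s)}{s_b(s)},\qquad
\Lambda_{j,b}(t|a,w)=e^{b^\top(a,w-\E W)}H_{j,b}(t),
\]
and $\pi_b(1|w)=1-\pi_b(0|w)=\operatorname{expit}\{b^\top(1,w-\E W)\}$. The
population versions of the negative log partial likelihoods and of the logistic
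loss are
\begin{align*}
\ell_j(b)&=\int_0^\tau\log s_b(t)\,\nu_j(\dd t)-\E[N_jb^\top X],\qquad j=0,1,2,\\
\ell_3(b)&=\E[\log(1+e^{b^\top X_3})-Ab^\top X_3].
\end{align*}
They are smooth and convex. By Fubini's theorem,
\begin{equation}\label{eq:grad}
-\nabla\ell_j(b)=\E[X_jr_{j,b}(O)],\qquad
r_{j,b}(O)=\begin{cases}N_j-e^{b^\top X}H_{j,b}(\Tobs\wedge\tau),&j\le2,\\
A-\pi_b(1|W),&j=3.\end{cases}
\end{equation}

We say that model $j$ has a \emph{$B$-bounded limit} if $\ell_j$ attains its
minimum over $\R^{d+1}$ at a point $b_j^*$ with $|b_j^*|\le B$. We then write
$\Lambda_j^*=\Lambda_{j,b_j^*}$ and $\pi^*=\pi_{b_3^*}$, and define $G^*$, $S^*$
and $F_1^*$ from the starred hazards. For fixed $d$ these are the usual
least-false limits of the fitted models \citep{White,Hjort}.

If a Cox model is correct, with coefficient $b$ and baseline $H$, then
$\nu_j(\dd t)=s_b(t)H(\dd t)$. Hence $\Lambda_{j,b}=\Lambda_j$ and the gradient
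\eqref{eq:grad} vanishes at $b$. The gradient also vanishes at the coefficient
of a correct logistic model. Thus a correct model with $|b|\le B$ has a
$B$-bounded limit, and this limit is the truth.

\section{Estimators for the average treatment effect}\label{sec:estimators}

When $d\ge n$ and $W$ has a density, the treatment groups can almost surely be
separated by a hyperplane, so the maximum likelihood fit of model~3 does not
exist. We therefore proceed in two steps. We first define a population quantity
that is close to $\Psi$. We then estimate this number without estimating the
coefficient vectors on which it depends.

\subsection{A population version of the augmented estimator}

Lemma~\ref{lem:gd} gives a constant $L$, depending only on $B$, which bounds the
Hessians of the four losses on the ball $\{|b|\le B\}$. Let
$\Pi(b)=Bb/\max(B,|b|)$ be the projection on this ball, and define
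\begin{equation}\label{eq:gd}
b_{j,0}=0,\qquad b_{j,k+1}=\Pi\{b_{j,k}-L^{-1}\nabla\ell_j(b_{j,k})\}.
\end{equation}
Fix a number of steps $k\ge2$ and a truncation level $M\ge1$. Put
$\bar\pi=\pi_{b_{3,k}}$, $\bar\Lambda_j=\Lambda_{j,b_{j,k}}$ for $j=1,2$, and
\begin{align*}
\bar\Lambda_0(t|a,w)&=\omega(a,w)\Lambda_{0,b_{0,k}}(t|a,w),\qquad
\omega(a,w)=\frac{M}{\max\{M,\Lambda_{0,b_{0,k}}(\tau|a,w)\}},\\
\bar Q(t|a,w)&=\int_t^\tau\exp\Big[-\sum_{j=1}^2\{\bar\Lambda_j(s|a,w)
-\bar\Lambda_j(t|a,w)\}\Big]\bar\Lambda_1(\dd s|a,w).
\end{align*}
The function $\bar Q$ is the working version of the residual risk
$Q(t)=\{F_1(\tau)-F_1(t)\}/S(t)$. With all functions evaluated at $(a,W)$, let
\begin{align}
D_a&=\{N_1+N_0\bar Q(\Tobs\wedge\tau)\}e^{\bar\Lambda_0(\Tobs\wedge\tau)}
-\int_0^{\Tobs\wedge\tau}\bar Q(t)e^{\bar\Lambda_0(t)}\bar\Lambda_0(\dd t),
\label{eq:D}\\
\varphi_a&=\bar Q(0)+\frac{\Ind{A=a}}{\bar\pi(a|W)}\{D_a-\bar Q(0)\},
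\qquad\Psi_{k,M}=\E[\varphi_1-\varphi_0].\label{eq:phi}
\end{align}
The difference $\varphi_1-\varphi_0$ is the summand of the AIPTW,AIPCW estimator
of \citet{Ozenne}, evaluated at the barred nuisance parameters. Note that
$0\le\bar Q\le1$ and $|D_a|\le e^M$.

\subsection{Tree statistics}

Write an observation as $o=(y,w)$ with $y=(t,\delta,a)$. A \emph{link}
$\kappa(o,o')$ is either the inner product $\ip w{w'}$ or a bounded measurable
function of $(y,y')$ that does not depend on $P$ or $d$. A \emph{tree kernel} is
a product
\[
h(o_1,\dots,o_m)=\prod_{(u,v)}\kappa_{uv}(o_u,o_v)
\]
of links over the edges of a tree with vertices $1,\dots,m$. Inner products will
carry the gradient steps, and bounded links will describe the risk sets.

To remove the unknown mean of $W$, we add two new arguments $o_{u'},o_{v'}$ for
each inner product edge $(u,v)$ and replace its factor by
$\ip{w_u-w_{u'}}{w_v-w_{v'}}$. Call the new kernel $h^\circ$. Let
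$\mathbb U_nh^\circ$ be its average over all ordered tuples of distinct
subjects. This is an unbiased estimator of $\E h^\circ$.

Given $B,k,M$ and $\varepsilon>0$, Lemma~\ref{lem:approx} constructs finitely
many tree kernels $h_i$ and real numbers $\alpha_i$ such that
\begin{equation}\label{eq:approx}
\Big|\Psi_{k,M}-\sum_i\alpha_i\E h_i^\circ\Big|\le\varepsilon/2
\qquad\text{for all }d\text{ and all }P\in\cP_d(B).
\end{equation}
They are obtained by replacing the nonlinear operations in
\eqref{eq:gd}--\eqref{eq:phi} by polynomials, and they depend on none of $P$,
$d$ and $n$. Our estimator is
\begin{equation}\label{eq:est}
\widehat\Psi_{B,\varepsilon}=\sum_i\alpha_i\,\mathbb U_nh_i^\circ,
\end{equation}
where $k$ and $M$ are chosen from $(B,\varepsilon)$ as in the proof of
Theorem~\ref{thm:upper}.

\section{Asymptotic properties}\label{sec:asymptotic}

\subsection{Consistency}

The three conditions of \citet[Theorem~1]{Ozenne} are the following. Each is
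required for all $s\in[0,\tau]$, both values of $a$ and almost all $w$.
\begin{enumerate}
\item $G^*(s|a,w)=G(s|a,w)$ and $F_1^*(\tau|a,w)=F_1(\tau|a,w)$
      \hfill(models 0, 1, 2)
\item $G^*(s|a,w)=G(s|a,w)$ and $\pi^*(a|w)=\pi(a|w)$ \hfill(models 0, 3)
\item $F_1^*(s|a,w)=F_1(s|a,w)$ and $S^*(s|a,w)=S(s|a,w)$ \hfill(models 1, 2)
\end{enumerate}
Let $\cM_d(B)$ be the set of $P\in\cP_d(B)$ such that, for at least one of the
conditions, the models listed next to it have $B$-bounded limits and the
condition holds. Nothing is assumed about the other working models, and their
losses need not have a minimizer.

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(a)] For every $B\ge1$ and $\varepsilon>0$ there are finite constants $m$
and $K$ such that, for all $d\ge1$ and $n\ge m$,
\[
\sup_{P\in\cM_d(B)}\E(\widehat\Psi_{B,\varepsilon}-\Psi)^2
\le\varepsilon^2+\frac Kn\Big(1+\frac dn\Big)^{m-1}.
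\]
\item[(b)] There is an estimator $\widehat\Psi_n$, depending only on the data and
on $\tau$, such that
\[
\sup_{P\in\cM_{d_n}(B)}\E(\widehat\Psi_n-\Psi)^2\longrightarrow0
\]
for every $B\ge1$ and every sequence $d_n$ with $\limsup_n\log d_n/\log n\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bias} in Appendix~\ref{app:bias} bounds $|\Psi_{k,M}-\Psi|$ by a
multiple, depending only on $B$, of $M^{-1/2}+e^M(\log k)^{-1/2}$. Choose first
$M$ and then $k$ so that this bound is at most $\varepsilon/2$. By
\eqref{eq:approx}, the bias of \eqref{eq:est} is at most $\varepsilon$.
Lemma~\ref{lem:var} in Appendix~\ref{app:trees} bounds the variance, with $m$
the largest number of arguments of the kernels $h_i^\circ$. This proves (a).

For (b), let $m_i,K_i$ be the constants in (a) for $B=i$ and $\varepsilon=1/i$.
Let $i(n,d)$ be the largest integer $i\le n$ with $m_i\le n$ and
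$K_in^{-1}(1+d/n)^{m_i-1}\le i^{-2}$. Use $\widehat\Psi_n=\widehat\Psi_{i,1/i}$
with this $i$, and $\widehat\Psi_n=0$ if there is none. Since
$1+d_n/n=n^{o(1)}$, every fixed $i$ eventually meets the requirements, so
$i(n,d_n)\to\infty$. The classes $\cM_d(B)$ increase with $B$. The mean squared
error is therefore eventually at most $2/i(n,d_n)^2$.
\end{proof}

By part (a), any fixed accuracy is reached with a sample size of order
$d^{1-1/m}$, which is sublinear in the number of covariates.

\subsection{Sharpness of the range of dimensions}

The range in Theorem~\ref{thm:upper} cannot be enlarged by assuming all three
conditions at once, nor by knowing the distribution of the covariates.

\begin{theorem}\label{thm:lower}
Let $\mathcal N_d$ be either of the following subsets of $\cM_d(5)$:
\begin{enumerate}
\item[(i)] the laws for which $\pi\equiv1/2$, $p_a\ge e^{-4}/2$ for $a=0,1$, and
all four working models are correct with coefficient norms at most $5$;
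\item[(ii)] the laws for which $W\sim N(0,I_d)$ and condition~2 holds.
\end{enumerate}
For every $\eta>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{d\ge n^{1+\eta}}\ \inf_{\widehat\Psi}\
\sup_{P\in\mathcal N_d}\Prob(|\widehat\Psi-\Psi|\ge c)\ge\frac12,
\]
where $\widehat\Psi$ ranges over all estimators based on $n$ observations.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The idea is to let the data depend on
$W$ through two hidden directions. When $d\ge n^{1+\eta}$, the sample only
reveals a bounded number of conditional moments along these directions. We match
those moments between two laws with different treatment effects.

\begin{corollary}
For every $B\ge5$, an estimator of $\Psi$ that is uniformly consistent over
$\cM_{d_n}(B)$ exists if and only if $\limsup_n\log d_n/\log n\le1$. The same
holds for the submodel defined by any one of the conditions 1, 2 and~3.
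\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}(b). If the limit superior exceeds one,
apply Theorem~\ref{thm:lower}(i) along a subsequence. The laws in (i) satisfy
all three conditions.
\end{proof}

\noindent\textbf{Remark 1}: Theorem~\ref{thm:upper} covers situations in which
even the direction of the Cox coefficients cannot be learned. In the family used
for Theorem~\ref{thm:lower}(i), the coefficient of $W$ for the event of interest
is a randomly drawn unit vector $u_1$. The argument for \eqref{eq:overlap} gives
$\Prob(|\ip{\hat u}{u_1}|>t)\le2K_0^n\exp(-\lfloor d/2\rfloor t^2/2)$ for every
estimated unit vector $\hat u$, where $K_0$ is a constant. For $d$ of order
$n\log n$, every estimate is thus asymptotically orthogonal to the true
coefficient vector, while $\widehat\Psi_n$ is consistent.

\section{Discussion}\label{sec:discussion}

The three robustness conditions of \citet{Ozenne} are properties of the
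population. We have shown that they can be exploited without estimating the
working models, and we have found the exact range of dimensions in which this is
possible.

In place of asymptotically linear nuisance estimators we assume
\eqref{eq:subg}, \eqref{eq:pos} and bounded coefficient norms. A fixed law with
bounded covariates, a finite logarithmic moment in \eqref{eq:pos} and finite
least-false parameters meets these requirements for some $B$. When $d$ grows,
\eqref{eq:subg} bounds the largest eigenvalue of the covariance matrix, so it
excludes strong common factors. The norm bound allows all $d$ covariates to have
effects of size $d^{-1/2}$.

Our results describe what is statistically possible. The orders and coefficients
of the tree statistics produced by the proof are very large, and we do not
propose \eqref{eq:est} for use at realistic sample sizes. We obtain neither an
explicit rate of convergence nor a limit distribution. For small $d$, the
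estimator of \citet{Ozenne} provides both and remains the natural choice. We
leave open the minimax rate inside the range $d\le n^{1+o(1)}$ and the
construction of a practical estimator with the same guarantee.

\appendix
\section*{Appendix}

Adding a constant vector to $W$ changes neither $\Psi$, $\Psi_{k,M}$ and the
kernels $h^\circ$, nor membership in $\cP_d(B)$ and $\cM_d(B)$. In
Appendices~\ref{app:bias} and~\ref{app:trees} we therefore assume $\E W=0$. The
letter $K$ denotes constants that may change from line to line and never depend
on $n$, $d$ or $P\in\cP_d(B)$. By \eqref{eq:subg}, for each finite $q$,
\begin{equation}\label{eq:mom}
\|\ip uW\|_{L^q}\le K_q|u|,\qquad\E e^{b^\top X_j}\le e^{|b|+B|b|^2}.
\end{equation}
The second bound also holds with $(a,W)$ in place of $X_j$, for $a=0,1$.

\section{Bias of the population version}\label{app:bias}

In this appendix $K$ depends only on $B$. Write $\|\cdot\|_\TV$ for total
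variation on $[0,\tau]$. For a model with a $B$-bounded limit, define the error
\[
\xi_{j,k}(a,w)=\|\Lambda_{j,b_{j,k}}(\cdot|a,w)-\Lambda_j^*(\cdot|a,w)\|_\TV
\quad(j\le2),\qquad
\xi_{3,k}(a,w)=|\pi_{b_{3,k}}(a|w)-\pi^*(a|w)|.
\]

\begin{lemma}\label{lem:gd}
Let $P\in\cP_d(B)$. For $|b|\le B$ and $t\le\tau$ we have $1/K\le s_b(t)\le K$,
and $\nabla^2\ell_j(b)$ has operator norm at most a constant $L=L(B)$. If
model~$j$ has a $B$-bounded limit, then
\[
\E[1\wedge\xi_{j,k}(a,W)]\le K/\log k\qquad(k\ge2,\ a=0,1).
\]
\end{lemma}

\begin{proof}
The upper bound on $s_b$ follows from \eqref{eq:mom}. By Jensen's inequality,
$\Prob(\Tobs\ge\tau)\ge\E p_1(W)\ge e^{-B}$. By the Cauchy--Schwarz inequality,
$\Prob(\Tobs\ge\tau)^2\le s_b(\tau)\E e^{-b^\top X}$. Since
$s_b(t)\ge s_b(\tau)$, the lower bound follows.

Let $P_{t,b}$ be the law with density $\Ind{\Tobs\ge t}e^{b^\top X}/s_b(t)$
relative to $P$. For $j\le2$ and $|v|=1$,
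\[
v^\top\nabla^2\ell_j(b)v=\int\operatorname{Var}_{P_{t,b}}(v^\top X)\,\nu_j(\dd t)
\le\E[(v^\top X)^2e^{b^\top X}]/s_b(\tau)\le K.
\]
For $j=3$ the same quadratic form is at most $\E(v^\top X_3)^2\le K$.

The convergence argument for \eqref{eq:gd} is standard \citep{Beck}. The
successor $b^+$ of $b$ minimizes the $L$-strongly convex function
$z\mapsto\ell_j(b)+\nabla\ell_j(b)^\top(z-b)+L|z-b|^2/2$ over the ball, and this
function dominates $\ell_j$ there. Together with convexity of $\ell_j$ this
gives, for $|z|\le B$,
\[
\ell_j(b^+)\le\ell_j(z)+\tfrac L2(|z-b|^2-|z-b^+|^2).
\]
Taking $z=b$ shows that the loss does not increase. Taking $z=b_j^*$ and summing
over the steps gives $\ell_j(b_{j,k})-\ell_j(b_j^*)\le LB^2/(2k)$.

For $j\le2$, the equation $\nabla\ell_j(b_j^*)=0$ reads
$\int\E_{P_{t,b_j^*}}[X]\,\nu_j(\dd t)=\E[N_jX]$. Therefore
\[
\ell_j(b)-\ell_j(b_j^*)=\int\KL(P_{t,b_j^*}\|P_{t,b})\,\nu_j(\dd t).
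\]
Take $b=b_{j,k}$. Since $\nu_j$ has mass at most one, the Pinsker and
Cauchy--Schwarz inequalities give
\begin{align*}
\sum_a\E[p_a(W)\xi_{j,k}(a,W)]
&=\E[\Ind{\Tobs\ge\tau}\xi_{j,k}(A,W)]\\
&\le\int\E\Big[\Ind{\Tobs\ge t}\Big|\frac{e^{b^\top X}}{s_b(t)}
-\frac{e^{b_j^{*\top}X}}{s_{b_j^*}(t)}\Big|\Big]\nu_j(\dd t)
\le B\sqrt{L/k}.
\end{align*}
For $j=3$, the excess loss equals
$\E\,\KL\{\pi^*(\cdot|W)\|\pi_b(\cdot|W)\}\ge2\E\xi_{3,k}(a,W)^2$. In all cases
$\E[p_a\xi_{j,k}]\le Kk^{-1/2}$. (Applied to two minimizers, the same argument
shows that the starred functions do not depend on the choice of minimizer.)
Finally, by \eqref{eq:pos},
\[
\E[1\wedge\xi_{j,k}]\le\Prob(p_a<k^{-1/4})+k^{1/4}\E[p_a\xi_{j,k}]
\le4B/\log k+Kk^{-1/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bias}
For $P\in\cM_d(B)$ we have
$|\Psi_{k,M}-\Psi|\le K\{M^{-1/2}+e^M(\log k)^{-1/2}\}$.
\end{lemma}

\begin{proof}
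Fix $(a,w)$ and suppress it from the notation. Let
$\rho=e^{\bar\Lambda_0-\Lambda_0}$. This is the product of two positive monotone
functions bounded by $e^M$ and $1$, so $\|\rho\|_\TV\le2e^M$. By conditionally
independent censoring,
\[
\E[D_a|A=a,W=w]=\int_0^\tau\rho\,\dd F_1
+\int_0^\tau S\bar Q\rho\,\dd(\Lambda_0-\bar\Lambda_0)
=Q(0)+\int_0^\tau S(Q-\bar Q)\,\dd\rho.
\]
The second equality is integration by parts, using $\dd F_1=-\dd(SQ)$ and
$Q(\tau)=0$. Thus the conditional bias $\beta=\E[\varphi_a|W=w]-F_1(\tau)$
satisfies
\begin{equation}\label{eq:bias}
\bar\pi\beta=(\bar\pi-\pi)\{\bar Q(0)-Q(0)\}
+\pi\int_0^\tau S(Q-\bar Q)\,\dd\rho.
\end{equation}
This is the familiar product form of the bias of augmented estimators
\citep[compare][]{vdLR,Westling}. In particular $\bar\pi|\beta|\le3e^M$.

Choose a condition under which $P$ belongs to $\cM_d(B)$. Let $\xi$ be the sum
of the errors $\xi_{j,k}$ over the models listed for it, and suppose for now that
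$\xi\le1$.

\emph{The outcome models.} Under condition 1 or 3, let $Q^*$ be the residual
risk of the starred hazards. We have
$\dd Q^*=Q^*\dd(\Lambda_1^*+\Lambda_2^*)-\dd\Lambda_1^*$ and $Q^*(\tau)=0$, and
the analogous equations for $\bar Q$. Integrating $\dd\{S^*(\bar Q-Q^*)\}$ gives
\[
\bar Q(t)-Q^*(t)=\int_t^\tau\frac{S^*(s)}{S^*(t)}
\Big[\{1-\bar Q(s)\}(\bar\Lambda_1-\Lambda_1^*)(\dd s)
-\bar Q(s)(\bar\Lambda_2-\Lambda_2^*)(\dd s)\Big].
\]
Hence $\sup_t|\bar Q-Q^*|\le\xi$.

\emph{The censoring model.} Under condition 1 or 2 we have
$\Lambda_0^*=\Lambda_0$. Since $\omega\le1$, the positive variation of
$\log\rho$ is at most $\xi$. So $\rho\le3$, and the positive variation of $\rho$
is at most $3\xi$. If $\Lambda_0(\tau)\le M$, then
$\bar\Lambda_0(\tau)=M\wedge\Lambda_{0,b_{0,k}}(\tau)\ge\Lambda_0(\tau)-\xi$,
and so $1-\rho(\tau)\le\xi$. Consequently
\[
\|\rho\|_\TV\le6\xi+1-\rho(\tau)\le7\xi+\Ind{\Lambda_0(\tau)>M}.
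\]

Under each of the three conditions, the first term on the right of
\eqref{eq:bias} is at most $\xi$ in absolute value. Under condition 1 or 2, the
second is at most $7\xi+\Ind{\Lambda_0(\tau)>M}$. Under condition 3 we have
$Q^*=Q$, so the second is at most $2e^M\xi$. As $3e^M\ge8$, we conclude that
\[
\bar\pi|\beta|\le3e^M(1\wedge\xi)+\Ind{\Lambda_0(\tau)>M}.
\]
This also holds when $\xi>1$. Now $\E\bar\pi(a|W)^{-2}\le K$ by \eqref{eq:mom},
and $\Prob\{\Lambda_0(\tau|a,W)>M\}\le B/M$ by \eqref{eq:pos}. The
Cauchy--Schwarz inequality and Lemma~\ref{lem:gd} give the claimed bound for
$\E|\beta|$. Summing over $a$ completes the proof.
\end{proof}

\section{Variance and approximation properties of tree statistics}
\label{app:trees}

\begin{lemma}\label{lem:var}
Let $h$ be a tree kernel, $I$ a nonempty set of its vertices, and
$2\le q<\infty$. For $P\in\cP_d(B)$ with $\E W=0$,
\begin{equation}\label{eq:cond}
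\|\E[h\,|\,O_i,\ i\in I]\|_{L^q}\le Kd^{(|I|-1)/2}.
\end{equation}
Moreover $\E h^\circ=\E h$. If $h^\circ$ has $m$ arguments and $n\ge m$, then
\[
\operatorname{Var}(\mathbb U_nh^\circ)\le Kn^{-1}(1+d/n)^{m-1}.
\]
The constants depend only on $B$, $q$, the tree and its links.
\end{lemma}

\begin{proof}
For a link $\kappa$ write $J_\kappa f(o)=\int\kappa(o,o')f(o')P(\dd o')$. For
independent $O,O'$ and each $q\ge2$,
\begin{equation}\label{eq:link}
\|\kappa(O,O')\|_{L^q}\le K\sqrt d,\qquad
\|J_\kappa f\|_{L^q}\le K\|f\|_{L^2}.
\end{equation}
This is clear for bounded links. For the inner product, conditioning on $W'$ and
using \eqref{eq:mom} bounds the first norm by $K\|\,|W'|\,\|_{L^q}$. This is at
most $K\sqrt d$, by Minkowski's inequality applied to the sum of the squared
coordinates. For the second bound, $J_\kappa f(o)=\ip w{\E[Wf]}$ and
$|\E[Wf]|=\sup_{|u|=1}\E[\ip uWf]\le K\|f\|_{L^2}$.

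Root the tree at a vertex of $I$. Exchanging the arguments of a link gives a
link, so we may orient all edges away from the root. For a vertex $v$, take the
product of the links in the subtree below $v$, and integrate out the strict
descendants of $v$ that are not in $I$. Call the result $g_v$, and let $n_v$ be
the number of strict descendants of $v$ in $I$. We claim that
$\|g_v\|_{L^q}\le Kd^{n_v/2}$ for every $q\ge2$, where the norm is taken over
all arguments of $g_v$.

At a leaf, $g_v=1$. Otherwise $g_v$ is a product with one factor for each child
$u$ of $v$. If $u\in I$, the factor is $\kappa_{vu}g_u$. Its norm is at most
$Kd^{(1+n_u)/2}$, by induction, H\"older's inequality and the first bound in
\eqref{eq:link}. If $u\notin I$, the factor is $J_{\kappa_{vu}}g_u$, where the
integral is over $o_u$. Apply the second bound in \eqref{eq:link} with the other
arguments held fixed, use $\|\cdot\|_{L^2}\le\|\cdot\|_{L^q}$, and integrate.
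This bounds the norm of the factor by $K\|g_u\|_{L^q}\le Kd^{n_u/2}$. H\"older's
inequality for the product proves the claim. At the root, the claim is
\eqref{eq:cond}.

Now let $h$ have $m$ vertices, and evaluate it at two tuples that have exactly
$s$ subjects in common. The two values are independent given the common
observations. Their covariance is zero if $s=0$, and at most $Kd^{s-1}$
otherwise, by \eqref{eq:cond}. The proportion of such pairs of tuples is at most
$Kn^{-s}$. Hence
\[
\operatorname{Var}(\mathbb U_nh)\le K\sum_{s=1}^md^{s-1}n^{-s}
\le Kn^{-1}(1+d/n)^{m-1}.
\]
Expanding the differences in $h^\circ$ gives a finite signed sum of products of
links over forests. Each forest can be completed to a tree on all arguments of
$h^\circ$ by links equal to one. The variance bound for $h^\circ$ follows.
Integrating out the new arguments of $h^\circ$ returns $h$, because $\E W=0$.
\end{proof}

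We next describe which population quantities can be approximated by trees. Fix
$B$. A \emph{feature} is a family $f=(f_P)$ of measurable functions of one
observation, indexed by all $P\in\bigcup_d\cP_d(B)$ with $\E W=0$. Put
$\|f\|_q=\sup_P\|f_P\|_{L^q(P)}$. A number depending on $P$ is regarded as a
constant feature. Let $\cT$ be the linear span of the features
\[
o\longmapsto\E h(o,O_2,\dots,O_m),\qquad h\text{ a tree kernel},
\]
with coefficients that do not depend on $P$. Let $\cA$ be the set of features
$f$ such that for all $q\ge2$ and $\varepsilon>0$ some $g\in\cT$ satisfies
$\|f-g\|_q\le\varepsilon$. By \eqref{eq:cond} with $I=\{1\}$, all these norms are
finite on $\cA$. A limit in all these norms of elements of $\cA$ belongs
to~$\cA$.

\begin{lemma}\label{lem:closure}
\leavevmode
\begin{enumerate}
\item[(a)] $\cA$ contains the bounded measurable functions of $y$. It is closed
under linear combinations, products and the operators $J_\kappa$. In particular,
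$f\in\cA$ implies $\E f\in\cA$.
\item[(b)] Let $f$ be a finite vector of elements of $\cA$ with values in a fixed
compact set $\Gamma$. If $g$ is continuous on $\Gamma^3$ and $\kappa,\kappa'$ are
bounded links, then $\cA$ contains
\[
o\longmapsto\iint\kappa(o,o')\kappa'(o',o'')\,
g\{f(o),f(o'),f(o'')\}\,P(\dd o')P(\dd o'').
\]
In particular, it contains every continuous function of $f$.
\item[(c)] If $f\in\cA$ and $\sup_P\E e^{z|f_P|}<\infty$ for every $z>0$, then
$e^f\in\cA$, and $g(f)\in\cA$ for every bounded continuous $g:\R\to\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A bounded function of $y$ is a link that ignores its second argument. The
product of two tree features is obtained by identifying the first vertices of
the two trees. Applying $J_\kappa$ attaches a new first vertex. So $\cT$ has the
stated properties, and they pass to $\cA$ by H\"older's inequality and
\eqref{eq:link}. The link $\kappa=1$ gives the expectation.

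(b) If $g$ is a monomial, the feature has the form
$g_1(f)J_\kappa\{g_2(f)J_{\kappa'}g_3(f)\}$ with monomials $g_1,g_2,g_3$, so it
belongs to $\cA$. Polynomials are uniformly dense in the continuous functions
on~$\Gamma^3$.

(c) For complex $z$, the Taylor polynomial of degree $m$ approximates $e^{zf}$
with error at most $2^{-m}e^{2|zf|}$. This tends to zero in every norm
$\|\cdot\|_q$. Thus $\cA$ contains $e^f$ and all real trigonometric polynomials
in $f$. For $R>0$ choose a continuous periodic function $g_R$ that equals $g$ on
$[-R,R]$ and is bounded by $\sup|g|$. It is a uniform limit of trigonometric
polynomials, so $g_R(f)\in\cA$. Finally,
\[
\|g(f)-g_R(f)\|_q\le2\sup|g|\,\sup_P\Prob(|f_P|>R)^{1/q}\longrightarrow0
\quad\text{as }R\to\infty.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
For fixed $k$ and $M$, the features $\varphi_0$ and $\varphi_1$ belong to $\cA$.
Consequently, for every $\varepsilon>0$ there are tree kernels and coefficients
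satisfying \eqref{eq:approx}.
\end{lemma}

\begin{proof}
\emph{Step 1: the iterates.} Fix $j$. Call a family of vectors $b=(b_P)$
\emph{representable} if $b=\E[X_jf]$ for some $f\in\cA$. Such vectors have
uniformly bounded norm. For $j\le2$ and $a\in\{0,1\}$,
\[
b^\top(a,w)=a\,\E[Af]+\int\ip w{w'}f(o')P(\dd o').
\]
This feature belongs to $\cA$ by Lemma~\ref{lem:closure}(a). The same holds when
$a$ is the observed treatment, and for $j=3$, where the first term is $\E f$.
Hence $\cA$ also contains $|b|^2=\E[f\,b^\top X_j]$.

Suppose in addition that $|b|\le B$. By \eqref{eq:mom},
Lemma~\ref{lem:closure}(c) applies to these linear predictors. For $j=3$ it
gives $r_{3,b}\in\cA$ and $1/\pi_b(a|W)=1+e^{(1-2a)b^\top X_3}\in\cA$. For
$j\le2$ it gives $e^{b^\top X}\in\cA$. Then
\[
\sigma_j(o):=s_b(t\wedge\tau)
=\int\Ind{t'\ge t\wedge\tau}\,e^{b^\top(a',w')}P(\dd o')
\]
belongs to $\cA$. Its values lie in $[1/K,K]$ by Lemma~\ref{lem:gd}, so
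$1/\sigma_j\in\cA$ by Lemma~\ref{lem:closure}(b). Therefore $\cA$ contains the
uniformly bounded feature
\[
H_j(o):=H_{j,b}(t\wedge\tau)
=\int\frac{\Ind{t'\le t\wedge\tau,\ \delta'=j}}{\sigma_j(o')}P(\dd o'),
\]
and likewise the constant $H_{j,b}(\tau)$. It follows that $r_{j,b}\in\cA$.

By \eqref{eq:grad}, the vector
$\tilde b=b-L^{-1}\nabla\ell_j(b)=\E[X_j(f+r_{j,b}/L)]$ is representable. The
factor $B/\max(B,|\tilde b|)$ is a continuous function of the bounded constant
feature $|\tilde b|^2$, so it belongs to $\cA$. Hence $\Pi(\tilde b)$ is
representable. By induction, every iterate $b_{j,k}$ is representable and has
norm at most~$B$.

\emph{Step 2: the augmentation term.} Fix the treatment level $a$ in
\eqref{eq:phi}, and let $\sigma_j,H_j$ be the features above for $b=b_{j,k}$.
For $R>0$ and $j\le2$ put
\[
e_j(o)=\exp\big[\max\{-R,\min(R,b_{j,k}^\top(a,w))\}\big].
\]
These bounded features belong to $\cA$ by Lemma~\ref{lem:closure}(c). Define
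$\omega^R$, $\bar Q^R$ and $D_a^R$ as before, but with $e_j(o)H_{j,b_{j,k}}$ in
place of $\Lambda_{j,b_{j,k}}(\cdot|a,w)$. Both
$\omega^R=M/\max\{M,e_0H_{0,b_{0,k}}(\tau)\}$ and the weight
$\exp(\omega^Re_0H_0)$ are continuous functions of bounded features in $\cA$.
Furthermore,
\[
\bar Q^R(t\wedge\tau|a,w)=\int\Ind{t<t'\le\tau,\ \delta'=1}
\frac{e_1(o)}{\sigma_1(o')}
\exp\Big[-\sum_{j=1}^2e_j(o)\{H_j(o')-H_j(o)\}\Big]P(\dd o').
\]
Replacing $t$ and $H_j(o)$ by zero gives the formula for $\bar Q^R(0|a,w)$. The
integral in \eqref{eq:D} becomes
\begin{multline*}
\iint\Ind{t'\le t\wedge\tau,\ \delta'=0}\,\Ind{t'<t''\le\tau,\ \delta''=1}\,
\frac{\omega^R(o)e_0(o)e_1(o)}{\sigma_0(o')\sigma_1(o'')}\\
\times\exp\Big[\omega^R(o)e_0(o)H_0(o')
-\sum_{j=1}^2e_j(o)\{H_j(o'')-H_j(o')\}\Big]P(\dd o')P(\dd o'').
\end{multline*}
Lemma~\ref{lem:closure}(b) applies to each of these expressions. Hence
$\bar Q^R(0|a,W)$ and $D_a^R$ belong to $\cA$.

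The bounds $0\le\bar Q^R\le1$ and $|D_a^R|\le e^M$ hold for every $R$. The two
features agree with $\bar Q(0|a,W)$ and $D_a$ unless
$\max_{j\le2}|b_{j,k}^\top(a,W)|>R$. By \eqref{eq:mom}, the probability of this
event tends to zero uniformly in $P$ as $R\to\infty$. So $\bar Q(0|a,W)$ and
$D_a$ belong to $\cA$. By Step~1, so does $\varphi_a$.

Finally, choose an element of $\cT$ within $\varepsilon/2$ of
$\varphi_1-\varphi_0$ in the norm $\|\cdot\|_2$. Taking expectations and using
$\E h^\circ=\E h$ gives \eqref{eq:approx}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

After rescaling time we may take $\tau=1$. Fix an integer $k\ge8/\eta$. Let
$\gamma$ be the standard normal law on $\R^2$. Let $\mu$ be the law of
$y=(t,\delta,a)$ under which $t$ is standard exponential and, independently,
$(\delta,a)$ is uniform on $\{0,1,2\}\times\{0,1\}$.

Put $d'=\lfloor d/2\rfloor$. Let $u_1\in\R^d$ be supported on the first $d'$
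coordinates and $u_2\in\R^d$ on the next $d'$, with independent nonzero entries
uniform on $\{\pm1/\sqrt{d'}\}$. Write $U=(u_1,u_2)\in\R^{d\times2}$.

Given probability densities $q_\pm(y,z)$ relative to $\mu\otimes\gamma$, let
$P_{\pm,U}$ have density $q_\pm(y,U^\top w)$ relative to
$P_\circ=\mu\otimes N(0,I_d)$. Under $P_{\pm,U}$, the pair formed by
$Y=(\Tobs,\Dobs,A)$ and $Z=U^\top W$ has density $q_\pm$. The component of $W$
orthogonal to $u_1,u_2$ is standard normal and independent of $(Y,Z)$. Let
$\mathbb P_\pm$ be the mixture of $P_{\pm,U}^{\otimes n}$ over $U$.

\begin{lemma}\label{lem:hidden}
Suppose that $q_\pm\le K_0$ and that
\begin{equation}\label{eq:match}
\int z_1^iz_2^j(q_+-q_-)(y,z)\,\gamma(\dd z)=0
\qquad\text{for all }y\text{ and all }i+j\le k.
\end{equation}
Then the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ tends
to zero as $n\to\infty$, uniformly over $d\ge n^{1+\eta}$.
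\end{lemma}

\begin{proof}
Pass from $\mathbb P_-$ to $\mathbb P_+$ in $n$ steps, changing the conditional
law of one observation given $U$ at each step. Consider one step, and let
$\mathcal D$ denote the other $n-1$ observations. The law of $(U,\mathcal D)$ is
the same before and after the step. Put $f_U(y,w)=(q_+-q_-)(y,U^\top w)$. The
$L^1$ distance between the two laws of the sample is
\[
\E\big\|\E[f_U|\mathcal D]\big\|_{L^1(P_\circ)}
\le\big\{\E\ip{f_U}{f_{U'}}_{L^2(P_\circ)}\big\}^{1/2},
\]
where $U$ and $U'$ are independent and identically distributed given
$\mathcal D$.

Expand $(q_+-q_-)(y,\cdot)$ in the orthonormal Hermite basis of $L^2(\gamma)$,
with coefficients $c_{ij}(y)$. By \eqref{eq:match}, these vanish for $i+j\le k$.
Under $P_\circ$, the pairs $(\ip{u_l}w,\ip{u_l'}w)$ for $l=1,2$ are independent
and bivariate normal, with correlations $\varrho_l=\ip{u_l}{u_l'}$. With
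$\varrho=\max_l|\varrho_l|$, it follows that
\[
\ip{f_U}{f_{U'}}_{L^2(P_\circ)}
=\sum_{i+j>k}\varrho_1^i\varrho_2^j\int c_{ij}^2\,\dd\mu
\le K_0^2\varrho^{k+1}.
\]

The density of $\mathcal D$ given $U$, relative to $P_\circ^{\otimes(n-1)}$, is
at most $K_0^n$. The matrix $U'$ is drawn from a Markov kernel that depends on
$\mathcal D$ only; we define this kernel to be the law of $U$ where the marginal
density of $\mathcal D$ vanishes. If $\mathcal D$ had law
$P_\circ^{\otimes(n-1)}$ independently of $U$, then $U'$ would be independent of
$U$. A change of measure and Hoeffding's inequality therefore give
\begin{equation}\label{eq:overlap}
\Prob(\varrho>t)\le4K_0^n\exp(-d't^2/2).
\end{equation}
Take $t=n^{-\eta/4}$ and use $d'\ge d/3$. Summing over the $n$ steps bounds the
distance by
\[
nK_0\big\{n^{-\eta(k+1)/4}+4K_0^n\exp(-n^{1+\eta/2}/6)\big\}^{1/2}.
\]
This tends to zero because $\eta(k+1)>8$.
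\end{proof}

In each of the two cases we now construct $q_\pm$ that satisfy the assumptions
of Lemma~\ref{lem:hidden}, with $P_{\pm,U}\in\mathcal N_d$ and with treatment
effects $\Psi_+\ne\Psi_-$ that do not depend on $U$, $d$ or $n$. This proves the
theorem with $c=|\Psi_+-\Psi_-|/2$. Indeed, the events
$\{|\widehat\Psi-\Psi_\pm|<c\}$ are disjoint, so the two error probabilities
under $\mathbb P_\pm$ sum to at least $1-o(1)$.

\medskip\noindent\textbf{Case (i): all working models correct.}
On $[1/4,3/4]$ consider
\begin{align*}
\mathcal V&=\operatorname{span}\big\{x^l(\log x)^i\{\log(1-x)\}^j:
\ l\in\{0,1\},\ i+j\le k\big\},\\
\theta(x)&=\frac12\int_1^2(e^{-\zeta x}-e^{-2\zeta x})\,\dd\zeta.
\end{align*}
We claim that $\theta\notin\mathcal V$. Remove from the complex plane the two
closed half-lines that go vertically downwards from $0$ and $1$. The remaining
domain is simply connected and contains $(0,1)$ and the negative real axis.
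Every element of $\mathcal V$ extends holomorphically to it, and the extension
is $O(r^2)$ at $x=-r$ as $r\to\infty$. The function $\theta$ is entire and
satisfies $|\theta(-r)|\ge(e^{2r}-e^r)/2$. The claim follows from the identity
theorem.

Let $g$ be the residual of the $L^2[1/4,3/4]$ projection of $\theta$ on
$\mathcal V$, scaled so that $\sup|g|=1$. Then $g$ is orthogonal to
$\mathcal V$, in particular to the constants, and $\int g\theta>0$. Draw
independently $\zeta$ uniform on $[1,2]$, $x$ with density $2(1\pm g)$ on
$[1/4,3/4]$, and $A$ uniform on $\{0,1\}$. Set
\[
Z_1=\log(\zeta x),\qquad Z_2=\log\{\zeta(1-x)\}.
\]
Given $A=a$ and $Z$, generate independent exponential latent times for the two
causes and for censoring, with rates
\[
\lambda_1=\lambda_2=2^{a-1}e^{Z_1},\qquad\lambda_0=2^ae^{Z_2}.
\]
The total hazard is $2^a\zeta\in[1,4]$, which does not involve $x$. The
conditional density of $Y$ at $(t,\delta,a)$ is
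$\frac12\lambda_\delta e^{-2^a\zeta t}\le2e^{-t}$. Also, $Z$ has a bounded
Lebesgue density with compact support. So $q_\pm$ are bounded. For fixed $\zeta$
and $y$, and for $i+j\le k$, the function
$x\mapsto Z_1^iZ_2^j\lambda_\delta e^{-2^a\zeta t}$ belongs to $\mathcal V$.
This proves \eqref{eq:match}.

Since $Z_l=\ip{u_l}W$, the three Cox models are correct, with coefficients
$(\log2,u_1)$ or $(\log2,u_2)$. The logistic model is correct with coefficient
zero. We have $p_a\ge e^{-4}/2$, so \eqref{eq:pos} holds with $B=5$. Each $Z_l$
takes values in an interval of length $\log6$, so Hoeffding's lemma gives
\eqref{eq:subg}. Finally,
$F_1(1|a,W)=\frac12(1-e^{-2^a\zeta x})$, and hence
$\Psi_+-\Psi_-=4\int g\theta>0$.

\medskip\noindent\textbf{Case (ii): standard normal covariates.}
The function $1+e^{-z}$ is not a polynomial on $[-1,1]$. So the constant one is
not in the span of $z^i\operatorname{expit}(z)$, $i\le k$, on that interval.
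Project it on this span in $L^2[-1,1]$ with the standard normal weight. Scale the
residual to have supremum norm one, and extend it by zero to obtain a function
$g$ on $\R$. For $Z_1\sim N(0,1)$,
\[
\E[g(Z_1)Z_1^i\operatorname{expit}(Z_1)]=0\quad(i\le k),\qquad\E g(Z_1)>0.
\]
Let $Z\sim\gamma$ and $\Prob(A=1|Z)=\operatorname{expit}(Z_1)$. Let $T$ and $C$
be independent standard exponential variables, independent of $(A,Z)$, and put
\[
\Prob(\Delta=1|T,C,A,Z)=\{1\pm Ag(Z_1)\}/2.
\]
The densities $q_\pm$ are bounded. Their difference is a function of $y$ times
$g(z_1)\operatorname{expit}(z_1)$, which gives \eqref{eq:match}. We have
$W\sim N(0,I_d)$, and the censoring and treatment models are correct with
coefficients $0$ and $(0,u_1)$. Moreover,
$\E\log(1/p_a)\le2+\log2+\E|Z_1|<5$. The treatment effects are
$\Psi_\pm=\pm\frac12(1-e^{-1})\E g(Z_1)$, and they differ. \qed

\end{document}
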